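# THE WORST-CASE RATE OF THE PROXIMAL POINT METHOD UNDER QUADRATIC GROWTH, AND ITS DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method with exact steps and a constant parameter $\mu<2\alpha$ is studied for functions that locally exceed their minimum by at least $\alpha$ times the squared distance to the set of minimizers. No convexity or smoothness is assumed. When multiple minimizers are allowed, the worst asymptotic convergence factor is found in closed form, and it is the same in all dimensions $n\ge2$. At an isolated minimizer, the worst factor is independent of the dimension if and only if $\mu\le10\alpha/27$, and in that range it also has a closed form. For $\delta=2\alpha/\mu-1\le1/2$, the gap between this factor and $1$ is determined up to absolute constants. With $\Lambda=\ln(1/\delta)$, the gap has order $1$ for $n=1$, $\delta^{1/2}\Lambda$ for $n=2$, $\delta\Lambda^3$ for $n=3$, and $\delta(1+\Lambda/n)$ for $4\le n\le\infty$. The same conclusions hold within the class of functions having a Lipschitz gradient, with no bound imposed on the Lipschitz constant.

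**Key words.** proximal point, quadratic growth, nonconvex optimization, worst-case rate, dimension dependence

**AMS subject classifications.** 90C26, 65K05, 49M37

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of dimension $n$, $1\le n\le\infty$. Let $f:\mathcal H\to\mathbb R$ have minimum value $f^*$ and a nonempty, closed set of minimizers $\mathbf X$. For a fixed $\mu>0$, the exact proximal point iteration is

$$x_{k+1}\in\arg\min_{x\in\mathcal H}\Big\{f(x)+\frac\mu2\|x-x_k\|^2\Big\}.\tag{1.1}$$

Our only further hypothesis on $f$ is quadratic growth near a point $\hat x\in\mathbf X$:

$$f(x)-f^*\ge\alpha D(x,\mathbf X)^2\quad\text{for }\|x-\hat x\|\le\rho.\tag{1.2}$$

Here $\alpha,\rho>0$, and $D(x,\mathbf X)$ is the distance from $x$ to $\mathbf X$. The relevant ratio is

$$a=2\alpha/\mu.$$

For convex $f$, linear convergence under conditions of this kind goes back to Rockafellar [13] and Luque [9]; see also [5]. In [8] Liao, Ding, and Zheng treat weakly convex functions whose growth dominates their nonconvexity. Rebjock and Boumal [12] show that for $C^2$ functions in finite dimensions, (1.2) is equivalent to the Polyak–Łojasiewicz and Morse–Bott conditions. Domínguez Corella and Lê [4] obtain proximal point estimates from growth at a strict minimizer of a nonconvex functional.

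For arbitrary $f$ on $\mathbb R^n$, Hager and Zhang [7] prove the local estimate

$$D(x_{k+1},\mathbf X)\le\frac{2}{a-1}\,D(x_k,\mathbf X).\tag{1.3}$$

In [6] they extend this type of estimate to Hilbert space. They replace (1.1) by a criterion, called (C0), which compares the new iterate only with the points of $\mathbf X$. The factor in (1.3) is easily improved to $q=2/(a+1)$ (Lemma 2.1). We regard this improvement as known, since the same factor of two arises for projected gradient steps on nonconvex sets [10]. Comparison with $\mathbf X$ can give nothing better, because (C0) accepts $x_k=q^k$ when $f(x)=\alpha x^2$.

The passage from [7] to [6] suggests a question: *is the method really as fast in Hilbert space as it is in $\mathbb R^n$?* To make this precise, consider the following conditions:

- (A1) The sequence $x_k$ satisfies (1.1) and converges to a point $x^*\in\mathbf X$.
- (A2) Condition (1.2) holds at $\hat x=x^*$ for some $\rho>0$.
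- (A3) The point $x^*$ is isolated in $\mathbf X$.

The *rate* of the sequence is $\limsup_k\|x_k-x^*\|^{1/k}$. For fixed $a$, let $R_n$ be the supremum of the rates over all functions and sequences satisfying (A1)–(A2) in dimension $n$. Let $r_n$ be the supremum under (A1)–(A3). We take $a>1$, since otherwise the iteration can stall at a point outside $\mathbf X$.

With multiple minimizers, the dimension does not matter beyond the line. We prove that for every $n\ge2$, $R_n$ is the positive root $R$ of

$$2aR^2+(a-1)R=2.\tag{1.4}$$

This root is strictly smaller than $q$.

At an isolated minimizer the answer is different. The number $r_1$ is the positive root $r$ of

$$r(1+r)=\frac2{a+1},\tag{1.5}$$

and $r_n=r_1$ for all $n$ if and only if $a\ge27/5$. As $a$ decreases to $1$, $r_1$ tends to $(\sqrt5-1)/2$, whereas $r_n$ tends to $1$ for $n\ge2$. More precisely, for $\delta=a-1\le1/2$ and $\Lambda=\ln(1/\delta)$,

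$$\ln\frac1{r_n}\asymp
\begin{cases}
1,&n=1,\\
\delta^{1/2}\Lambda,&n=2,\\
\delta\Lambda^3,&n=3,\\
\delta\,(1+\Lambda/n),&4\le n\le\infty,
\end{cases}\tag{1.6}$$

with absolute constants. Thus, near the threshold, the worst-case number of iterations per digit in Hilbert space exceeds that in any fixed $\mathbb R^n$ by an unbounded factor. The Hilbert space behavior is reached when $n$ is of order $\Lambda$. As far as we know, neither the optimal factors nor this dependence on the dimension has been obtained before.

The explanation for (1.6) is geometric. A slow step is possible only when no later iterate offers a shortcut. This forces the directions of the slow iterates to separate at least like the square root of the number of steps between them, until they are nearly orthogonal. Curves with such a separation are related to Whitney's example [16]. They were studied by Besicovitch and Schoenberg [3], who found the square root to be critical in the plane. We need the exact logarithmic loss in that critical case, and we prove it in Lemmas 5.1 and 5.3. The reduction of a worst-case problem to inequalities among the iterates follows the approach of performance estimation [15].

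Section 2 collects these inequalities. Sections 3 and 4 establish (1.4) and (1.5). Section 5 contains the geometry, which is applied in section 6 to prove (1.6). Section 7 treats smooth functions.

**1.1. Notation.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We put $b=a+1$, so that $q=2/b$, and

$$\phi=\frac2\mu(f-f^*),\qquad v_k=\phi(x_k),\qquad d_k=D(x_k,\mathbf X),\qquad s_k=\|x_{k+1}-x_k\|.$$

A function on a subspace can be extended by adding $\alpha$ times the squared norm of the orthogonal component. Hence $R_n$ and $r_n$ are nondecreasing in $n$.

## 2. Inequalities for the iterates

When $x_k$ lies in the ball of (1.2), we have

$$ad_k^2\le v_k.\tag{2.1}$$

Comparing $x_{k+1}$ in (1.1) with the points of $\mathbf X$ and with the other iterates gives

$$v_{k+1}+s_k^2\le d_k^2,\tag{2.2}$$

$$v_{k+1}+s_k^2\le v_j+\|x_j-x_k\|^2\quad\text{for all }j,k\ge0.\tag{2.3}$$

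The choice $j=k+2$ and the triangle inequality yield

$$v_{k+1}\le v_{k+2}+2s_ks_{k+1}+s_{k+1}^2.\tag{2.4}$$

**LEMMA 2.1.** *Suppose that (1.2) holds, $a>1$, and $\|x_0-\hat x\|\,(1+1/(1-q))<\rho$. Then any sequence satisfying (1.1) remains in the ball of (1.2) and converges to a point $x^*\in\mathbf X$. Moreover,*

$$d_{k+1}\le qd_k,\qquad \|x_k-x^*\|\le\sum_{j\ge k}s_j\le\frac{d_k}{1-q}.$$

*Proof.* By (2.2), $s_j\le d_j$. If $d_j\le q^jd_0$ for $j\le k$, it follows that $x_{k+1}$ lies in the ball. Since $s_k\ge|d_k-d_{k+1}|$, (2.1) and (2.2) give
$$ad_{k+1}^2+(d_k-d_{k+1})^2\le d_k^2.$$
Thus $d_{k+1}\le qd_k$, which completes the induction. Summing the steps proves the remaining claims, because $\mathbf X$ is closed. ∎

To bound the rate of a sequence satisfying (A1)–(A2), we may discard finitely many terms. We therefore assume that (2.1)–(2.4) and the conclusions of Lemma 2.1 hold for all $k$. We also assume $d_k>0$, since otherwise the sequence is eventually constant. As $ad_k^2\le v_k\le d_{k-1}^2$, the rate equals $\limsup_k v_k^{1/(2k)}$. Under (A3) we take $x^*=0$ and $d_k=\|x_k\|$.

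Examples will be built from the following form of the proximal hull [14, Chap. 1].

**LEMMA 2.2.** *Let $a>0$, let $\mathbf X$ be a closed subspace, and let $x_k$ be a bounded sequence satisfying (2.2) and (2.3) with $v_k=ad_k^2$. Then the sequence satisfies (1.1) for a continuous $f$ whose set of minimizers is $\mathbf X$ and for which (1.2) holds on all of $\mathcal H$.*

*Proof.* Put $e_k=v_{k+1}+s_k^2$ and $f=\mu\phi/2$, where

$$\phi(x)=\max\Big\{aD(x,\mathbf X)^2,\ \sup_k\big(e_k-\|x-x_k\|^2\big)\Big\}.\tag{2.5}$$

This function is locally Lipschitz. It vanishes on $\mathbf X$ by (2.2), and $\phi(x_j)=v_j$ by (2.3). Finally, $\phi(x)+\|x-x_k\|^2\ge e_k$, with equality at $x_{k+1}$. ∎

For $a\le1$, a nonzero constant sequence satisfies these hypotheses with $\mathbf X=\{0\}$. This is the stalling mentioned in the introduction.

When $\mathbf X=\{0\}$, the hypotheses say that $x_{k+1}$ minimizes

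$$\Psi(x_k,y)=b\|y\|^2-2\langle x_k,y\rangle$$

over $y\in\{0,x_0,x_1,\dots\}$. In particular, the lemma applies whenever $S$ is a compact set containing $0$ and $x_0$, and

$$x_{k+1}\text{ is a point of }S\text{ nearest to }x_k/b.\tag{2.6}$$

## 3. Convergence analysis for multiple minimizers

**THEOREM 3.1.** *Let $a>1$, and let $R$ be the positive root of (1.4). Under the hypotheses of Lemma 2.1,*

$$2v_{k+1}+s_k^2\le R^2\,(2v_k+s_{k-1}^2)\quad\text{for }k\ge1.\tag{3.1}$$

*Moreover, $R_n=R<q$ for $2\le n\le\infty$. This rate is attained in the plane with $\mathbf X$ a line.*

*Proof.* At $q$, the left side of (1.4) exceeds $2$ by $4(a-1)/(a+1)^2$. Hence $R<q$.

Equation (1.4) can be written as $a(1+2R)=1+2/R$. By (2.1) and (2.2), $a(v_{k+1}+s_k^2)\le v_k$. Consequently,

$$(1+2/R)(v_{k+1}+s_k^2)\le(1+2R)v_k.$$

From (2.4) and the bound $2s_{k-1}s_k\le Rs_{k-1}^2+s_k^2/R$, we obtain

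$$v_k\le v_{k+1}+Rs_{k-1}^2+(1+1/R)s_k^2.$$

Adding these two inequalities gives (3.1). Thus $R_n\le R$.

For the converse, let $\mathbf X$ be a line through the origin of $\mathbb R^2$. Choose a unit vector $u$ at distance $\sigma$ from $\mathbf X$, where

$$\sigma^2=\frac{(1-R)(1+2R)}{1+R}\in(0,1),$$

and put $x_k=R^ku$. Equation (1.4) gives

$$a\sigma^2R^2+(1-R)^2=\sigma^2,\qquad 1+a\sigma^2=\frac2{R+R^2}.$$

The first identity is (2.2) with $v_k=ad_k^2$. By the second, the parabola $a\sigma^2t^2+(1-t)^2$ has its vertex midway between $R^2$ and $R$. Its minimum over the integer powers of $R$ is therefore attained at $t=R$, which is (2.3). Lemma 2.2 completes the proof. ∎

## 4. Convergence analysis for an isolated minimizer

In this section $r$ is the positive root of (1.5), so that $br(1+r)=2$. We begin with the real line.

**LEMMA 4.1.** *For every $a>1$, $r_1=r$.*

*Proof.* If $x_k=r^k$, then $x_k/b$ is the midpoint of $x_{k+1}$ and $x_{k+2}$. Hence (2.6) holds with $S=\{0,x_0,x_1,\dots\}$, and $r_1\ge r$.

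Now consider a sequence in $\mathbb R$ satisfying (A1)–(A3), with rate $\gamma\in(0,q]$. By (2.1) and (2.2), $2x_kx_{k+1}\ge bx_{k+1}^2>0$. We may thus assume that all $x_k$ are positive. Then $s_k=x_k-x_{k+1}\ge(1-q)x_k$. Summing (2.4) gives

$$a\Big(\sum_{i\ge1}s_{k+i}\Big)^2\le v_{k+1}\le\sum_{j\ge k}(2s_js_{j+1}+s_{j+1}^2).$$

Put $c_{ij}=a-1$ for $|i-j|\le1$, and $c_{ij}=a$ otherwise. These coefficients are positive, and the last inequality becomes

$$\sum_{i,j\ge1}c_{ij}\frac{s_{k+i}s_{k+j}}{s_ks_{k+1}}\le2.$$

Keep only the terms with $i,j\le M$, average over $0\le k<K$, and apply the arithmetic-geometric mean inequality to each term. The product over $k$ telescopes to a quotient with $i+j-1$ factors in both numerator and denominator. Each factor in the numerator is at least $(1-q)x_{K+M}$, and each factor in the denominator is at most $x_0$. Therefore

$$\sum_{1\le i,j\le M}c_{ij}\Big(\frac{(1-q)x_{K+M}}{x_0}\Big)^{(i+j-1)/K}\le2.$$

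Let $K\to\infty$ along a subsequence on which $x_{K+M}^{1/K}\to\gamma$, and then let $M\to\infty$. We obtain

$$\frac{a\gamma}{(1-\gamma)^2}-\frac{\gamma+2\gamma^2}{1-\gamma^2}=\sum_{i,j\ge1}c_{ij}\gamma^{i+j-1}\le2.$$

This simplifies to $b\gamma(1+\gamma)\le2$, so $\gamma\le r$. ∎

**THEOREM 4.2.** *If $a\ge27/5$, then $r_n=r$ for $1\le n\le\infty$. If $1<a<27/5$, then $r_n>r_1=r$ for $2\le n\le\infty$.*

*Proof.* Observe that $a\ge27/5$ is equivalent to $r\le1/4$.

Suppose first that $r\le1/4$, and consider a sequence satisfying (A1)–(A3). Put $E_k=\|x_k\|^2-v_{k+1}-s_k^2$. By (2.1) and (2.2),

$$0\le E_k\le2\langle x_k,x_{k+1}\rangle-b\|x_{k+1}\|^2.\tag{4.1}$$

Inequality (2.3) with $j=k+2$ reads

$$E_{k+1}\le E_k+2\langle x_{k+1}-x_k,x_{k+2}\rangle.$$

On the right, write $E_k=r^2E_k+(1-r^2)E_k$ and bound the second term by (4.1). Then divide by $r^{2k+1}$. With $\xi_k=r^{-k}x_k$, $\Delta_k=\xi_k-\xi_{k+1}$, and $\mathcal E_k=r^{1-2k}E_k$, the result is

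$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k
&\le2(1-r^2)\langle\xi_k,\xi_{k+1}\rangle-2(1-r)\|\xi_{k+1}\|^2\\
&\qquad+2r^2\langle\xi_{k+1},\xi_{k+2}\rangle-2r\langle\xi_k,\xi_{k+2}\rangle\\
&=(1-r-r^2)(\|\xi_k\|^2-\|\xi_{k+1}\|^2)+(r-r^2)(\|\xi_{k+1}\|^2-\|\xi_{k+2}\|^2)\\
&\qquad-(1-r^2)\|\Delta_k\|^2-r^2\|\Delta_{k+1}\|^2+r\|\Delta_k+\Delta_{k+1}\|^2.
\end{aligned}$$

Since $\|\Delta_k+\Delta_{k+1}\|^2\le2\|\Delta_k\|^2+2\|\Delta_{k+1}\|^2$ and $r\le1/4$, the last line is at most $(2r-r^2)(\|\Delta_{k+1}\|^2-\|\Delta_k\|^2)$. Hence

$$V_k=\mathcal E_k+(1-r-r^2)\|\xi_k\|^2+(r-r^2)\|\xi_{k+1}\|^2-(2r-r^2)\|\Delta_k\|^2$$

is nonincreasing. By (4.1),
$$2\langle\xi_k,\xi_{k+1}\rangle\ge br\|\xi_{k+1}\|^2\ge\|\xi_{k+1}\|^2,$$
so $\|\Delta_k\|\le\|\xi_k\|$. It follows that $V_k\ge(1-3r)\|\xi_k\|^2$. Thus $\xi_k$ is bounded and $r_n\le r$. Lemma 4.1 gives equality.

Now suppose that $r>1/4$. In $\mathbb R^2=\mathbb C$, take the spiral $x_k=(te^{i\omega})^k$, and put
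$$\psi_j=bt^{2j}-2t^j\cos j\omega.$$
Lemma 2.2 applies if $\psi_1\le0$ and $\psi_1\le\psi_j$ for all $j\in\mathbb Z$.

For $t$ near $r$ we have $t^3<1/b<1$. Hence $0$ and all the $\psi_j$ with $j\notin\{1,2\}$ are at least $\min\{b-2,\,bt^6-2t^3\}$. This minimum strictly exceeds $\psi_1$ at $(t,\omega)=(r,0)$, and therefore also nearby. For the remaining index, at $t=r$ we have

$$\psi_2-\psi_1=r(4r-1)\omega^2+O(\omega^4).$$

Fix a small $\omega\ne0$ for which this is positive, and then increase $t$ slightly. All the inequalities remain strict, so $r_2\ge t>r$. ∎

## 5. Separated sequences of directions

For $0<\epsilon\le1/2$, define

$$N_2(\epsilon)=\epsilon^{-1/2},\qquad N_3(\epsilon)=\frac1{\epsilon\ln^2(1/\epsilon)},\qquad N_n(\epsilon)=\frac n\epsilon\quad(4\le n<\infty).$$

We show that $N_n(\epsilon)$ is, up to constants, the greatest length of a sequence of unit vectors in $\mathbb R^n$ whose inner products are at most $e^{-\epsilon|i-j|}$. The case $n=3$ rests on a planar estimate.

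**LEMMA 5.1.** *Let $N\ge2$. If $p_1,\dots,p_N$ lie in a disk of radius $L$ in $\mathbb R^2$ and $\|p_i-p_j\|^2\ge|i-j|$ for all $i,j$, then $N\ln^2N\le CL^2$.*

*Proof.* Let $\tau(x)=\min_i\|x-p_i\|$, and let $\nu(x)$ be the least index attaining this minimum. For a set $I$ of $4^k$ consecutive indices, put

$$U(I)=\{x:\nu(x)\in I,\ \tau(x)\le2^k\}.$$

When $4^k\le N$, let $\beta_k$ be the minimum of $4^{-k}\operatorname{area}U(I)$ over all such $I$. The open disks of radius $1/2$ about the $p_i$ are disjoint, so $\beta_k\ge\pi/4$. We will prove that $\beta_k\ge ck^2$.

Fix $I$ with $4^k$ elements, and define the compactly supported Lipschitz function

$$g(x)=\max\Big\{0,\ \max_j\big(3\cdot4^k-\operatorname{dist}(j,I)-2\|x-p_j\|^2\big)\Big\}.$$

Then $g\ge4^k$ on $U(I)$. Suppose that $g(x)>0$ and that the maximum is attained at $j$. Comparison with the index $\nu=\nu(x)$ gives

$$2(\|x-p_j\|^2-\tau^2)\le|j-\nu|\le(\|x-p_j\|+\tau)^2.$$

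Hence $\|x-p_j\|\le3\tau(x)$, and so $\|\nabla g\|\le12\tau$ almost everywhere.

At such a point we also have $\|x-p_j\|^2<\frac32\,4^k$ and $\operatorname{dist}(j,I)<3\cdot4^k$. Since $|j-\nu|\le4\|x-p_j\|^2$, the function $g$ vanishes outside

$$U^*(I)=\{x:\operatorname{dist}(\nu(x),I)<9\cdot4^k,\ \tau(x)\le2^{k+1}\}.$$

The planar Sobolev inequality $\|g\|_{L^2}\le\|\nabla g\|_{L^1}$ now yields

$$4^k\sqrt{\beta_k}\le12\int_{U^*(I)}2^{-k}\tau\,dx.\tag{5.1}$$

Let $J$ consist of $4^K$ consecutive indices, and let $k\le K-3$. Divide $J$ into intervals of $4^k$ indices and discard nine at each end. At least half of the intervals remain. Their sets $U^*(I)$ lie in $U(J)$ and cover no point more than 19 times. Summing (5.1) gives

$$4^K\sqrt{\beta_k}\le C\int_{U(J)\cap\{\tau\le2^{k+1}\}}2^{-k}\tau\,dx.$$

For fixed $\tau$, the sum of $2^{-k}\tau$ over those $k$ with $\tau\le2^{k+1}$ is at most $4$. Summing over $k$ and minimizing over $J$, we find an absolute $c_0\in(0,1)$ such that

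$$\beta_K\ge c_0\sum_{k=0}^{K-3}\sqrt{\beta_k}.$$

It follows by induction that $\beta_K\ge(c_0K/8)^2$. Indeed, for $K\le5$ this follows from $\beta_K\ge\pi/4$, and for $K\ge6$ we have $\sum_{k\le K-3}k\ge K^2/8$.

Finally, choose $K$ with $4^K\le N<4^{K+1}$. Since $N-1\le\|p_N-p_1\|^2\le4L^2$, we have $2^K\le3L$. Each $U(J)$ therefore lies in a disk of radius $4L$. Thus $4^K\beta_K\le16\pi L^2$, which proves the lemma. ∎

**LEMMA 5.2.** *Let $2\le n<\infty$ and $0<\epsilon\le1/2$. If unit vectors $u_1,\dots,u_N\in\mathbb R^n$ satisfy $\langle u_i,u_j\rangle\le e^{-\epsilon|i-j|}$ for all $i,j$, then $N\le CN_n(\epsilon)$.*

*Proof.* Let $G$ be the Gram matrix. The sum of its entries is nonnegative, so

$$\sum_{i,j}G_{ij}^2\le\sum_{i,j}|G_{ij}|\le2\sum_{i,j}\max\{G_{ij},0\}\le2N(1+2/\epsilon)\le5N/\epsilon.$$

Since $G$ has rank at most $n$, we have $N^2=(\operatorname{tr}G)^2\le n\sum G_{ij}^2$. Hence $N\le5n/\epsilon$, which settles the case $n\ge4$.

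For $n\le3$, this bound lets us divide the indices into at most 15 intervals, on each of which $\epsilon|i-j|\le1$. Within one interval,

$$\|u_i-u_j\|^2\ge2(1-e^{-\epsilon|i-j|})\ge\epsilon|i-j|.$$

A circle contains at most $C\epsilon^{-1/2}$ such points, which settles the case $n=2$.

For $n=3$, divide the vectors of one interval into six classes according to the position and sign of a coordinate of largest modulus. Within a class, deleting that coordinate reduces squared distances by a factor of at most $3$. Renumber the $m$ vectors of the class in order and multiply their projections by $\sqrt{3/\epsilon}$. Lemma 5.1 gives $m\ln^2m\le C/\epsilon$, and hence $m\le CN_3(\epsilon)$. ∎

For the converse, we need sequences that also move in short steps. They come from opening corridors in a space-filling curve, as in [3, 16].

**LEMMA 5.3.** *There is an absolute constant $C_0$ with the following property. For $m\in\{1,2,3\}$ and each integer $K\ge1$, there is a unit speed curve $\Gamma:[0,T]\to[0,L]^m$ such that $T\ge3^{mK}-1$,*

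$$|s-t|\le C_0\big(1+\|\Gamma(s)-\Gamma(t)\|^2\big)\quad\text{for all }s,t,\tag{5.2}$$

*and $L=C_03^K$, $C_0K3^K$, or $C_03^{3K/2}$ for $m=1$, $2$, or $3$, respectively.*

*Proof.* Put $Q=3^m$. Peano's construction [11] orders the grid $\{0,\dots,3^K-1\}^m$ as $z_0,z_1,\dots$ with two properties. Consecutive points differ by one in a single coordinate. Also, for each $w\le K$, every index block $\{jQ^w,\dots,(j+1)Q^w-1\}$ fills a triadic cube of side $3^w$.

Stretch each axis so that the interval $[l-1,l]$ has length $Q^{w/2}$, where $3^w$ is the largest power of $3$ dividing $l$. Let $p_i$ be the image of $z_i$, and let $\Gamma$ be the polygon through the $p_i$. Every edge has length at least one. The stretched grid has side at most $\sum_{w<K}3^{K-w}Q^{w/2}$. This gives the stated values of $T$ and $L$.

If the edge $[p_{i-1},p_i]$ has length $Q^{w/2}$, then it joins two different triadic cubes of side $3^w$, and so $Q^w$ divides $i$. Hence the part of $\Gamma$ corresponding to a triadic cube of side $3^{w+1}$ has length at most
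$$\sum_{l=0}^{w}Q^{w+1-l}Q^{l/2}\le3Q^{w+1}.$$
If this is the smallest triadic cube containing $z_i$ and $z_j$, then $\|p_i-p_j\|\ge Q^{w/2}$. Writing "arc" for distance along $\Gamma$, we conclude that

$$\operatorname{arc}(p_i,p_j)\le3Q\|p_i-p_j\|^2.\tag{5.3}$$

Now let $y,y'$ be arbitrary points of $\Gamma$. If they lie on one edge, (5.2) is clear.

Suppose that they are interior to two different parallel edges spanning the same coordinate interval, of length $Q^{w/2}$. Slide both in the same direction to vertices $p,p'$. Then $\|p-p'\|\le\|y-y'\|$. The indices of the two edges are distinct multiples of $Q^w$, so $Q^w-1\le\operatorname{arc}(p,p')$. By (5.3),

$$\operatorname{arc}(y,y')\le\operatorname{arc}(p,p')+2Q^w\le9Q\|y-y'\|^2+2.$$

In every other case, slide $y$, unless it is already a vertex, to the end of its edge nearer to $y'$. Then do the same with $y'$. Each point moves at most $\|y-y'\|$, and their distance does not increase. By (5.3), $\operatorname{arc}(y,y')\le3Q\|y-y'\|^2+2\|y-y'\|$. This proves (5.2). ∎

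**LEMMA 5.4.** *There are absolute constants $M$ and $\epsilon_0>0$ with the following property. For $2\le n<\infty$ and $0<\epsilon\le\epsilon_0$, there exist unit vectors $u_0,\dots,u_N\in\mathbb R^n$, with $N\ge cN_n(\epsilon)$, such that*

$$\|u_{i+1}-u_i\|^2\le\epsilon,\qquad\langle u_i,u_j\rangle\le e^{-\epsilon|i-j|}\quad\text{for }|i-j|\ge M.$$

*Proof.* Put $\kappa=1/(4C_0)$, and let $\eta>0$ be small. We first construct a $5\eta$-Lipschitz curve $u$ on the unit sphere, defined on an interval of length at least $cN_n(\eta^2)$, such that

$$\langle u(s),u(t)\rangle\le e^{-\kappa\eta^2|s-t|}\quad\text{for }|s-t|\ge2C_0.\tag{5.4}$$

Apply Lemma 5.3 with $m=\min\{n-1,3\}$ and the largest $K$ for which $\eta L\le1/4$. Then $T\ge cN_{m+1}(\eta^2)$. The curve

$$W(t)=\Big(\eta\Gamma(t),\sqrt{1-\eta^2\|\Gamma(t)\|^2}\Big)$$

is $2\eta$-Lipschitz. For $|s-t|\ge2C_0$, (5.2) gives $\|W(s)-W(t)\|^2\ge2\kappa\eta^2|s-t|$. Thus $W$ satisfies (5.4), and we take $u=W$ when $n<8$.

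For $n\ge8$ we place overlapping copies of $W$ in orthogonal subspaces, a device familiar from [1]. Put $P=\lfloor n/4\rfloor$. Let $Z(t)=\sin(\pi t/T)W(t)$ on $[0,T]$, and let $Z=0$ elsewhere. Define

$$u(t)=\big(Z(t-(i-1)T/2)\big)_{i=0}^{P-1}\in(\mathbb R^4)^P,\qquad0\le t\le(P-1)T/2.$$

On each interval $[iT/2,(i+1)T/2]$ only two blocks are nonzero, and their norms are the sine and cosine of one angle. Hence $\|u\|=1$, and $u$ has Lipschitz constant at most $\sqrt2(2\eta+\pi/T)\le5\eta$. Applying (5.4) for $W$ in each block, and then the Cauchy–Schwarz inequality to the block norms, gives (5.4) for $u$. The parameter interval has length at least $cn/\eta^2$.

Finally, put $h=\kappa/25$, choose $\eta$ so that $\epsilon=\kappa\eta^2h$, and set $u_i=u(ih)$. Then $\|u_{i+1}-u_i\|^2\le25\eta^2h^2=\epsilon$, and the lemma holds with $M=\lceil2C_0/h\rceil$. ∎

## 6. Convergence analysis near the threshold

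**THEOREM 6.1.** *Let $a=1+\delta$ with $0<\delta\le1/2$, and let $\Lambda=\ln(1/\delta)$. Then (1.6) holds, with constants independent of $\delta$ and $n$.*

*Proof.* The case $n=1$ follows from Lemma 4.1. For $2\le n<\infty$, the assertion is equivalent to

$$\ln(1/r_n)\asymp\delta+\Lambda/N_n(\delta).\tag{6.1}$$

*Every sequence is at least this fast.* Consider a sequence satisfying (A1)–(A3). Put $\ell_k=-\frac12\ln v_k$ and $u_k=x_k/\|x_k\|$. Its rate is $\exp(-\liminf_k\ell_k/k)$. By (2.1) and (2.2),

$$v_{k+1}\le\|x_k\|^2\le v_k/a,\qquad\ell_{k+1}-\ell_k\ge\tfrac12\ln a\ge\delta/4.\tag{6.2}$$

Thus $\ln(1/r_n)\ge\delta/4$ for all $n\le\infty$.

Now let $n<\infty$. For $\epsilon=2^{-m}$ with $m\ge6$, say that $k$ has *class* $\epsilon$ if $\epsilon<\ell_{k+1}-\ell_k\le2\epsilon$. Suppose that $k<j$ both have class $\epsilon$, and put $t=\ell_j-\ell_k$. By (2.3) and (6.2),

$$2\langle x_k,x_j\rangle\le\|x_k\|^2+\|x_j\|^2+v_j-v_{k+1}\le2v_j+4\epsilon v_k.$$

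Also, $\|x_k\|\|x_j\|\ge e^{-4\epsilon}\sqrt{v_kv_j}$. It follows that

$$\langle u_k,u_j\rangle\le e^{4\epsilon}(e^{-t}+2\epsilon e^t)\le\exp(-t+4\epsilon+2\epsilon e^{2t}).$$

The inequality $4\epsilon+2\epsilon e^{2t}\le t/2$ holds at $t=20\epsilon$ and at $t=\frac14\ln(1/\epsilon)$. By convexity it holds between these values. Hence

$$\langle u_k,u_j\rangle\le e^{-t/2}\quad\text{when }20\epsilon\le t\le\tfrac14\ln(1/\epsilon).$$

Consider the indices of class $\epsilon$ for which $\ell_k$ lies in a given interval of length $\frac14\ln(1/\epsilon)$. Their values $\ell_k$ are more than $\epsilon$ apart. If we keep every twentieth index, the corresponding directions satisfy the hypothesis of Lemma 5.2. The interval therefore accounts for at most $CN_n(\epsilon)$ indices of class $\epsilon$.

Among the indices $k<K$, at most $32(\ell_K-\ell_0)$ have no class. By (6.2), only classes $\epsilon\ge\delta/8$ occur. Summing over these dyadic values gives

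$$K\le32(\ell_K-\ell_0)+C\sum_\epsilon N_n(\epsilon)\Big(1+\frac{\ell_K-\ell_0}{\ln(1/\epsilon)}\Big)
\le CN_n(\delta)\Big(1+\frac{\ell_K-\ell_0}{\Lambda}\Big).$$

The last step uses the geometric growth of the summands as $\epsilon$ decreases, and the bound $N_n(\delta)\ge c\Lambda$. Hence $\liminf\ell_K/K\ge c\Lambda/N_n(\delta)$. This proves the lower bound in (6.1).

*Some sequence is this slow.* If $\delta$ is bounded below by an absolute constant, the upper bound in (6.1) follows from $r_n\ge r_1$. We may therefore assume that $\epsilon:=4\delta\le\min\{\epsilon_0,1/4\}$.

Take $u_0,\dots,u_N$ from Lemma 5.4, and put $\theta=\frac\delta4e^{-\epsilon N}$. For $m\ge0$, define the $m$th *block* to consist of the points

$$y_{m,i}=\theta^me^{-\epsilon i}\times
\begin{cases}u_i,&m\text{ even},\\u_{N-i},&m\text{ odd},\end{cases}
\qquad0\le i\le N.$$

Observe that $y_{m+1,0}=\frac\delta4y_{m,N}$. Let $S$ consist of all the blocks and the origin, and run (2.6) from $x_0=y_{0,0}$. From a point $x$, the next iterate minimizes $\Psi(x,\cdot)$ over $S$. A point $y$ with $\|y\|\ge\|x\|>0$ is never chosen, since $\Psi(x,y)>0=\Psi(x,0)$.

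Suppose that $x=y_{m,i}$ with $i<N$. The next point of the block satisfies

$$\frac{\Psi(x,y_{m,i+1})}{\|x\|^2}\le e^{-\epsilon}\big((2+\delta)e^{-\epsilon}-2+\epsilon\big)\le e^{-\epsilon}(\delta-\epsilon+\epsilon^2)\le-\delta.$$

For $j\ge i+M$ and $z=e^{-\epsilon(j-i)}$, we have
$$\Psi(x,y_{m,j})\ge(b-2)z^2\|x\|^2>0.$$
If $y$ is the origin or lies in a later block, then $\|y\|\le\delta\|x\|/4$, and so $\Psi(x,y)\ge-\frac\delta2\|x\|^2$. The next iterate is therefore $y_{m,j}$ for some $i<j<i+M$.

Suppose that $x=y_{m,N}$. All shorter points of $S$ lie in the ball of radius $\delta\|x\|/4$ about the origin. The unique point of this ball nearest to $x/b$ is $y_{m+1,0}$, so this is the next iterate.

Each block thus takes at least $N/M$ iterations, and $\|x_k\|\ge\theta^{1+kM/N}$. By Lemma 2.2,

$$\ln\frac1{r_n}\le\frac MN\Big(\epsilon N+\ln\frac4\delta\Big)\le C\Big(\delta+\frac\Lambda{N_n(\delta)}\Big).$$

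This proves (6.1). Since $r_\infty\ge r_n$ for every $n$, it also gives $\ln(1/r_\infty)\le C\delta$, which completes the case $n=\infty$. ∎

## 7. Smooth objective functions

The function (2.5) need not be differentiable. We now show that the results do not depend on this.

**PROPOSITION 7.1.** *The values and bounds for $R_n$ and $r_n$ in Theorems 3.1, 4.2, and 6.1 remain valid when the suprema are restricted to functions with a Lipschitz continuous gradient, the Lipschitz constant being arbitrary.*

*Proof.* Only the examples need attention. Each is a finite dimensional sequence satisfying the hypotheses of Lemma 2.2, with $\inf_kd_{k+1}/d_k>0$. Take such a sequence for a parameter $a'>a$. We show that it is generated by a function with a Lipschitz gradient and growth parameter $a$.

Fix $a''\in(a,a')$, and put $e_k=a''d_{k+1}^2+s_k^2$. There is a number $\zeta>0$ such that

$$e_j\le(1-\zeta)d_j^2,\qquad a''d_{k+1}^2+\|x_{k+1}-x_j\|^2-e_j\ge\zeta d_{\min\{j,k\}}^2\quad(j\ne k).\tag{7.1}$$

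The first inequality follows from (2.2) for $a'$. In the second, the left side is at least $(a'-a'')(d_{j+1}^2-d_{k+1}^2)$ when $j<k$, by (2.3) for $a'$. It is at least $(a''-1)d_{k+1}^2$ when $j>k$, since then $e_j\le d_{k+1}^2$.

Let $\phi_0$ be given by (2.5) with these $e_k$. For $\lambda\ge a$, put

$$g_k(x)=e_k-\|x-x_k\|^2+\lambda\|x-x_{k+1}\|^2,\qquad g=\min\Big\{\lambda D(\cdot,\mathbf X)^2,\ \inf_kg_k\Big\}.$$

With $t=\|x-x_{k+1}\|$ and $j\ne k$, we have

$$\begin{aligned}
g_k(x)-e_j+\|x-x_j\|^2&\ge\zeta d_{\min\{j,k\}}^2-\|x_k-x_j\|^2/\lambda,\\
g_k(x)-aD(x,\mathbf X)^2&\ge a''d_{k+1}^2-2s_kt+(\lambda-1)t^2-a(d_{k+1}+t)^2,\\
\lambda D(x,\mathbf X)^2-e_j+\|x-x_j\|^2&\ge\frac{\lambda}{\lambda+1}d_j^2-e_j.
\end{aligned}$$

By Lemma 2.1, $\|x_k-x_j\|\le d_{\min\{j,k\}}/(1-q)$. Also, $s_k/d_{k+1}$ is bounded. In view of (7.1), all three right sides are nonnegative for one sufficiently large $\lambda$. Hence $\phi_0\le g$.

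Let $\phi+\|\cdot\|^2$ be the closed convex envelope of $g+\|\cdot\|^2$, as in the extension formula of [2]. The latter function is an infimum of convex functions with $2(\lambda+1)$-Lipschitz gradients. Its conjugate is therefore strongly convex, so $\phi$ has a Lipschitz gradient [14, Prop. 12.60].

Since $\phi_0+\|\cdot\|^2$ is convex, we have $\phi_0\le\phi\le g$. Thus $\phi$ vanishes on $\mathbf X$ and $\phi\ge aD(\cdot,\mathbf X)^2$. Moreover, $\phi(x)+\|x-x_k\|^2\ge e_k$, with equality at $x_{k+1}$. So $f=\mu\phi/2$ generates the sequence.

For Theorem 3.1 and Lemma 4.1, let $a'$ decrease to $a$. The spiral of Theorem 4.2 satisfies its inequalities with a uniform margin, so it remains valid for $a'$ slightly larger than $a$. For Theorem 6.1 with $\delta$ small, take $a'=1+2\delta$. ∎

## 8. Final discussion

Under quadratic growth, exact proximal steps with a constant $\mu<2\alpha$ have a strictly better worst-case rate than steps tested only against the solution set. When multiple minimizers are allowed, the worst case already occurs in the plane with a convex solution set, and nothing is lost in passing to Hilbert space. At an isolated minimizer, all dimensions share one worst-case rate exactly when $\mu\le10\alpha/27$. Near $\mu=2\alpha$ they separate according to (1.6).

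Proposition 7.1 does not extend to $C^2$ functions. At an isolated minimizer $0$ of such a function, (1.2) gives $f''(0)\ge2\alpha I$. The identity $x_k=x_{k+1}+f'(x_{k+1})/\mu$ then bounds the rate by $1/(a+1)$ in every dimension.

For $n\ge2$ and $1<a<27/5$, we have not found the exact value of $r_n$. We have also not treated varying parameters $\mu_k$.
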